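# On spurious local solutions of regularized semilinear elliptic optimal control problems with pointwise state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the virtual control regularization, including the Moreau–Yosida method, of a distributed semilinear control problem for the Laplacian in two or three dimensions. The state bound belongs to $H^4$, and the contact sets are required to avoid the boundary and the region where control bounds are imposed. No second order condition and no regularity of the contact set is assumed. For almost every desired state, with respect to any nondegenerate Gaussian measure, the problem has finitely many stationary points below a given cost level, and regularized local solutions below this level accumulate only at local solutions. Outside a set of desired states of arbitrarily small probability, the stationary points of the original and the regularized problem correspond one-to-one, and local solutions correspond to local solutions. The radius of uniqueness and the constant of quadratic growth do not depend on the regularization parameter.

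## 1 Introduction

We consider the optimal control problem

$$
\left.\begin{aligned}
\min\ J(y,u)&:=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\\
-\Delta y+d(x,y)&=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\Gamma,\\
u_a\le u&\le u_b\ \text{ a.e. in }\Omega\setminus\omega,\\
y&\ge y_c\ \text{ in }\bar\Omega .
\end{aligned}\right\}\tag{P}
$$

The control is free on the open set $\omega$, and $\omega=\Omega$ gives the problem with pure state constraints. The hypotheses on the data are collected in Assumption 1.1.

The multiplier of the state constraint is a measure [6], so (P) is usually regularized before it is solved [12, 16, 18]. The virtual control concept leads to

$$
\left.\begin{aligned}
\min\ J_\varepsilon(y,u,v)&:=J(y,u)+\tfrac{\psi(\varepsilon)}2\|v\|^2\\
-\Delta y+d(x,y)&=u+\phi(\varepsilon)v\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\Gamma,\\
u_a\le u&\le u_b\ \text{ a.e. in }\Omega\setminus\omega,\\
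y&\ge y_c-\xi(\varepsilon)v\ \text{ a.e. in }\Omega .
\end{aligned}\right\}\tag{P$_\varepsilon$}
$$

For $\phi=0$ this is the Moreau–Yosida regularization with penalty parameter $\psi/\xi^2$, see [15]. We put $\delta=(\phi+\xi)/\sqrt\psi$.

Krumbiegel, Neitzel and Rösch [14] start from a local solution of (P) at which the Hessian of the Lagrangian is coercive. They approximate it by local solutions of (P$_\varepsilon$) with error $O(\delta^{1/(N+1)})$, where $N$ is the dimension. If the dual variables are unique, they also obtain coercivity for (P$_\varepsilon$) and uniqueness of the stationary point in a ball that depends on $\varepsilon$. Related results are found in [13, 15], and rates for convex problems in [11].

A computation proceeds in the opposite direction. It finds local solutions of (P$_\varepsilon$) and lets $\varepsilon$ tend to zero. Under a constraint qualification the limits are stationary for (P), cf. [13], but in general they need not be local solutions. For instance, penalizing $b\ge0$ in the minimization of $a^3+ab+b$ produces strict local minimizers that tend to the non-minimizer $(0,0)$. See [5] for this difficulty in the theory of $\Gamma$-convergence.

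We show that such failures are exceptional for (P). Fix a cost level $M$. Let $T$ be the set of desired states for which every stationary point of (P) with cost at most $M$ has its contact set in $\omega$. For example, $T=L^2(\Omega)$ if $\omega=\Omega$ and $\partial_ny_c<0$ on $\Gamma$. Below the level $M$ we prove the following.

* For almost every $y_d\in T$, problem (P) has finitely many stationary points, and its local solutions satisfy quadratic growth. For all small $\varepsilon$, every local solution of (P$_\varepsilon$) lies within $C\delta^{1/2}$ of a local solution of (P), and conversely (Theorem 4.7).
* Outside a subset of $T$ of arbitrarily small probability, the stationary points of (P) and (P$_\varepsilon$) correspond one-to-one, with local solutions corresponding to local solutions. Uniqueness and quadratic growth hold with constants independent of $\varepsilon$ (Theorem 5.2).

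The exceptional set in the second statement depends on $\varepsilon$, and we do not claim uniqueness for all small $\varepsilon$ at almost every fixed $y_d$. Our data are more special than in [14], which admits variable coefficients, Lipschitz state bounds and overlapping active sets.

The genericity argument of nonlinear programming [19] does not suffice here. The Hessian of the regularized problem contains a singular term on the active set, and the contact set of (P) may be very irregular. Already for the classical obstacle problem, limits of linearized penalty problems involve capacitary measures [2]. We use inner variations, whose second derivatives do pass to the limit, as in Le's work on the Allen–Cahn functional [17]. The main step is Theorem 3.1. It implies that, for almost all data, inner variations capture the whole second order behaviour of (P), including the curvature of the constraint in the sense of [4].

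We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2$, $\langle\cdot,\cdot\rangle$ for duality pairings, and $(f)_Q$ for the mean of $f$ over $Q$.

**Assumption 1.1.**

* $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain with $C^{1,1}$ boundary $\Gamma$, and $\omega\subset\Omega$ is open and nonempty.
* $\nu>0$, $M>0$, $-\infty\le u_a<u_b\le\infty$, and $y_c\in H^4(\Omega)$.
* $d\in C^2(\bar\Omega\times\mathbb R)$ and $d_y\ge0$. Moreover, $d_y\ge c_0>0$ on $E_\Omega\times\mathbb R$ for a set $E_\Omega\subset\Omega$ of positive measure.
* $\psi,\xi>0$, $\phi\ge0$, and $\delta(\varepsilon)\to0$ as $\varepsilon\to0$.
* $\mathbb P$ is a complete Borel probability measure on $L^2(\Omega)$. For some orthonormal basis $(e_i)$, the coefficients $(y_d,e_i)$ are independent under $\mathbb P$ and have Lebesgue densities. Every nondegenerate Gaussian measure is of this kind.

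## 2 Analysis of problems (P) and (P$_\varepsilon$)

### 2.1 The state equation

Let $Y=\{y\in H^2(\Omega):\partial_ny=0\}$. The following facts are standard [6, 10, 21]. The control-to-state operator $G:L^2(\Omega)\to Y$ is of class $C^2$ and Lipschitz on bounded sets. Its derivative is the inverse of $A_y=-\Delta+d_y(\cdot,y):Y\to L^2(\Omega)$. This inverse is self-adjoint, positive definite, order preserving, and uniformly bounded for bounded $y$. Comparison with a constant potential and the strong maximum principle give

$$z_0:=A_y^{-1}1_\omega\ge c>0\quad\text{in }\bar\Omega,\tag{2.1}$$

again uniformly for bounded $y$.

We rescale $v$ so that $\psi=1$, and we assume $\delta=\phi+\xi\le1$. With $\phi(0)=\xi(0)=0$, problem (P$_0$) is (P) with a dummy variable $v$. We write

$$\mathbf u=(u,v),\qquad|\mathbf u|^2=\nu\|u\|^2+\|v\|^2,\qquad y=G(u+\phi v),\qquad w=y-y_c,$$

and call $J_\varepsilon(\mathbf u)$ the cost of $\mathbf u$. Local solutions are understood in the norm $|\cdot|$. The set $U_{ad}$ consists of the controls that obey the bounds.

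### 2.2 First order necessary optimality conditions

**Definition 2.1.** Let $\varepsilon\ge0$. A feasible $\mathbf u$ is *stationary* if there are $p\in L^2(\Omega)$ and a measure $\mu\ge0$ on $\bar\Omega$ such that

$$(p,A_yz)=(y-y_d,z)-\langle\mu,z\rangle\quad\forall z\in Y,\tag{2.2}$$
$$(p+\nu u,u'-u)\ge0\quad\forall u'\in U_{ad},\tag{2.3}$$
$$v=\xi\mu-\phi p,\qquad\langle\mu,w+\xi v\rangle=0.\tag{2.4}$$

The set of stationary points with cost at most $M$ is denoted by $\mathcal S_\varepsilon(y_d)$.

Local solutions are stationary. For $\varepsilon=0$, (2.1) is a linearized Slater condition. For $\varepsilon>0$, the derivative $\xi+\phi A_y^{-1}$ of $w+\xi v$ with respect to $v$ is invertible on $L^2(\Omega)$.

**Lemma 2.2.** (a) At stationary points with cost at most $M+2$, the quantities $\|y\|_{H^2}$, $\|y_d\|$, $\mu(\bar\Omega)$, $\|p\|$ and $\operatorname{ess\,sup}p$ are bounded above independently of $\varepsilon$ and $y_d$.

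(b) Let $0\le\varepsilon_n\to0$, $y_{d,n}\to y_d$ and $\mathbf u_n\in\mathcal S_{\varepsilon_n}(y_{d,n})$. Then a subsequence converges strongly to an element of $\mathcal S_0(y_d)$.

*Proof.* (a) The cost bounds $\mathbf u$, hence $y$ and $y_d$. By (2.3), $p=-\nu u$ in $\omega$. Testing (2.2) with $z_0$ gives $c\mu(\bar\Omega)\le(y-y_d,z_0)+\nu(u,1_\omega)$. This bounds $\mu$, and then $\|p\|$. Finally, $p\le A_y^{-1}(y-y_d)$ because $\mu\ge0$.

(b) Along a subsequence, $y_n$ converges uniformly, and $\mu_n$ converges weakly-$*$ and hence strongly in $Y^*$. So $p_n$ converges in $L^2$, and by (2.3) so does $u_n$. The limit satisfies $w\ge0$. By (2.4),

$$\|v_n\|^2=-\langle\mu_n,w_n\rangle-\phi(\varepsilon_n)(p_n,v_n)\to-\langle\mu,w\rangle\le0 .$$

Thus $v_n\to0$ and $\langle\mu,w\rangle=0$. ∎

The *contact set* of a stationary point of (P) is $K=\{x\in\bar\Omega:w(x)=0\}$. As above, $T$ is the set of all $y_d$ such that $K\subset\omega$ for every element of $\mathcal S_0(y_d)$. It is open by Lemma 2.2(b).

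**Proposition 2.3.** We have $T=L^2(\Omega)$ in each of the following cases:

(a) $\omega=\Omega$ and $\partial_ny_c<0$ on $\Gamma$;

(b) $y_c<-\sup\{\|G(u)\|_\infty:\nu\|u\|^2\le2M\}$ on $\bar\Omega\setminus\omega$.

Case (b) is obvious. Case (a) is proved in the appendix.

### 2.3 An auxiliary problem

Let $\Pi$ be the orthogonal projection onto $\mathbb L=\operatorname{span}\{e_1,\dots,e_m\}$ and let $k>0$. Both are chosen below. Put $\mathcal B=\{|\mathbf u|^2\le2M+6\}$. For $\theta\in L^2(\Omega)$ define

$$I_{\varepsilon,\theta}(\mathbf u)=\tfrac12\|y\|^2+\tfrac k2\|\Pi y\|^2-(\theta,y)+\tfrac12|\mathbf u|^2,$$
$$V_\varepsilon(\theta)=-\min\{I_{\varepsilon,\theta}(\mathbf u):\mathbf u\in\mathcal B\text{ feasible for (P}_\varepsilon)\}.$$

The minimum is attained whenever the set is nonempty. A point is stationary for $I_{\varepsilon,\theta}$ exactly when it is stationary for (P$_\varepsilon$) with $y_d=\theta-k\Pi y$.

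Let $\mathbf u$ be such a point with cost at most $M+2$, and let $\mathbf u'\in\mathcal B$ have the state $y'$. Testing (2.2) with $y'-y$ gives

$$I_{\varepsilon,\theta}(\mathbf u')-I_{\varepsilon,\theta}(\mathbf u)=\langle\mu,w'+\xi v'\rangle+(p+\nu u,u'-u)+\mathcal Q,\tag{2.5}$$

where

$$\mathcal Q=\tfrac12|\mathbf u'-\mathbf u|^2+\tfrac12\|y'-y\|^2+\tfrac k2\|\Pi(y'-y)\|^2-\big(p,\,d(y')-d(y)-d_y(y)(y'-y)\big).$$

If $\mathbf u$ is stationary for (P) and $\mathbf u'$ is evaluated in (P$_\varepsilon$), the same identity holds with $\langle\mu,w'\rangle+\phi(p,v')$ as the first term on the right.

In both cases the last term of $\mathcal Q$ is bounded by $C\|y'-y\|_\infty^2$, and $\|y'-y\|_{H^2}\le C|\mathbf u'-\mathbf u|$. By compactness, for each $\eta>0$ there are $m$ and $C_\eta$ with $\|z\|_\infty^2\le\eta\|z\|_{H^2}^2+C_\eta\|\Pi z\|^2$ on $Y$. We can therefore fix $m$ and $k$, independently of $\varepsilon$ and $y_d$, such that

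$$\mathcal Q\ge\tfrac14|\mathbf u'-\mathbf u|^2.\tag{2.6}$$

Let $\Theta_\varepsilon$ be the set of all $\theta=y_d+k\Pi y$, where $y_d\in L^2(\Omega)$ is arbitrary and $y$ belongs to a stationary point with cost less than $M+2$. By (2.5) and (2.6), this point is the unique minimizer in $V_\varepsilon(\theta)$. We denote it by $\mathbf u_\varepsilon(\theta)$ and its state by $y_\varepsilon(\theta)$.

**Lemma 2.4.** The set $\Theta_\varepsilon$ is open and bounded, and $\mathbf u_\varepsilon$ is Lipschitz on it with a constant independent of $\varepsilon$. Moreover, $\nabla V_\varepsilon=y_\varepsilon$ on $\Theta_\varepsilon$.

*Proof.* Let $\theta\in\Theta_\varepsilon$, and let $\mathbf u'$ be any minimizer for a parameter $\theta'$. Then

$$\tfrac14|\mathbf u'-\mathbf u_\varepsilon(\theta)|^2\le(\theta'-\theta,y'-y_\varepsilon(\theta)),$$

so $|\mathbf u'-\mathbf u_\varepsilon(\theta)|\le C\|\theta'-\theta\|$. For $\theta'$ near $\theta$, the point $\mathbf u'$ is interior to $\mathcal B$. It is thus stationary, with cost less than $M+2$. Finally, $y_\varepsilon$ is a continuous selection of the subdifferential of the convex function $V_\varepsilon$. ∎

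The stationary points with cost less than $M+2$ thus correspond to the solutions of

$$F_\varepsilon(\theta):=\theta-k\Pi y_\varepsilon(\theta)=y_d .$$

The map $F_\varepsilon$ preserves each *fibre* $y_d+\mathbb L$. On this fibre, $(F_\varepsilon-y_d)/k$ is the gradient of

$$R_\varepsilon(\theta)=\tfrac1{2k}\|\theta-y_d\|^2-V_\varepsilon(\theta)+\tfrac12\|y_d\|^2 .$$

We write $\mathsf H_\varepsilon(\theta)$ for the derivative of $F_\varepsilon$ along $\mathbb L$. It exists a.e. in each fibre and is symmetric.

**Lemma 2.5.** Let $F_\varepsilon(\theta)=y_d$. Then $\mathbf u_\varepsilon(\theta)$ is a local solution of (P$_\varepsilon$) if and only if $\theta$ is a local minimizer of $R_\varepsilon$. Quadratic growth of $R_\varepsilon$ at $\theta$ implies quadratic growth of $J_\varepsilon$ at $\mathbf u_\varepsilon(\theta)$, with constants depending on $\varepsilon$ only through those of $R_\varepsilon$.

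*Proof.* For $\theta'\in y_d+\mathbb L$ we have

$$I_{\varepsilon,\theta'}(\mathbf u')+\tfrac1{2k}\|\theta'-y_d\|^2+\tfrac12\|y_d\|^2=J_\varepsilon(\mathbf u')+\tfrac1{2k}\|y_d+k\Pi y'-\theta'\|^2 .$$

Hence $J_\varepsilon(\mathbf u_\varepsilon(\theta'))\le R_\varepsilon(\theta')$, with equality at $\theta$. For feasible $\mathbf u'$ near $\mathbf u_\varepsilon(\theta)$, the choice $\theta'=y_d+k\Pi y'$ gives

$$J_\varepsilon(\mathbf u')\ge R_\varepsilon(\theta')+\tfrac14|\mathbf u'-\mathbf u_\varepsilon(\theta')|^2 .$$

These two inequalities and Lemma 2.4 prove the assertions. ∎

**Lemma 2.6.** Let $F_\varepsilon(\theta)=y_d$, and let $\mathsf A$ be symmetric on $\mathbb L$ with least singular value $\sigma>0$. Suppose that $\theta+b\in\Theta_\varepsilon$ and

$$\|F_\varepsilon(\theta+b)-F_\varepsilon(\theta)-\mathsf Ab\|\le\tfrac\sigma2\|b\|\qquad\text{for }b\in\mathbb L,\ \|b\|\le\rho .\tag{2.7}$$

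(a) The point $\theta$ is the only solution of $F_\varepsilon=y_d$ in this ball. If $\mathsf A$ is positive definite, then $R_\varepsilon(\theta+b)\ge R_\varepsilon(\theta)+\sigma\|b\|^2/(4k)$ there. Otherwise $\theta$ is not a local minimizer of $R_\varepsilon$.

(b) Suppose that $F_{\varepsilon'}$ is defined on the ball and $\|F_{\varepsilon'}-F_\varepsilon\|<\sigma\rho/2$ there. Then the ball contains a solution of $F_{\varepsilon'}=y_d$. If $\mathsf A$ is positive definite, it contains a local minimizer of $R_{\varepsilon'}$.

*Proof.* For (a), integrate $\nabla R_\varepsilon$ along rays. For (b), apply Brouwer's theorem to $b\mapsto b-\mathsf A^{-1}(F_{\varepsilon'}(\theta+b)-y_d)$. If $\mathsf A$ is positive definite, $\nabla R_{\varepsilon'}$ points outward on the sphere, so $R_{\varepsilon'}$ attains its minimum in the interior. ∎

Let $\Theta\subset\Theta_0$ be the open set of those $\theta$ for which $\mathbf u_0(\theta)$ has cost less than $M+1$ and contact set $K(\theta)\subset\omega$. For $y_d\in T$, all elements of $\mathcal S_0(y_d)$ have their parameters in $\Theta$.

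**Lemma 2.7.** For small $\varepsilon$ we have $\Theta\subset\Theta_\varepsilon$, and $\mathbf u_\varepsilon\to\mathbf u_0$ uniformly on $\Theta$.

*Proof.* Let $\mathbf u'$ be a minimizer in $V_\varepsilon(\theta)$. Since $\mathbf u_0(\theta)$ is feasible for (P$_\varepsilon$), the second form of (2.5) gives

$$\tfrac14|\mathbf u'-\mathbf u_0(\theta)|^2\le\langle\mu,(w')^-\rangle+C\phi,\qquad (w')^-=\max(-w',0).\tag{2.8}$$

The functions $w'$ are uniformly Hölder continuous, and $\|(w')^-\|\le\xi\|v'\|\le C\xi$. So the right-hand side tends to zero uniformly. For small $\varepsilon$, the point $\mathbf u'$ is therefore interior to $\mathcal B$ and stationary, with cost less than $M+2$. ∎

## 3 Analysis of the contact set

In this section all functions are defined on $\mathbb R^N$. Let $s$ range over a bounded open interval $I$. We consider functions $w_s\ge0$ and measures $\mu_s\ge0$, supported in a fixed ball, such that

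$$\Delta^2w_s=\mu_s+f_s,\qquad\sup_s\|f_s\|<\infty,\qquad w_s=0\text{ on }\operatorname{supp}\mu_s.\tag{3.1}$$

We assume that $s\mapsto(w_s,\mu_s)$ is Lipschitz into $H^2\times H^{-2}$.

**Theorem 3.1.** For almost every $s$ the following holds. Write $w,\mu$ for the values and $z,\dot\mu$ for the derivatives at $s$. Let $K$ be compact with $\operatorname{supp}\mu\subset K\subset\{w=0\}$. Then there are $X_i\in C_c^\infty(\mathbb R^N)^N$ and $\zeta_i\in C_c^\infty(\mathbb R^N\setminus K)$ such that

$$X_i\cdot\nabla w+\zeta_i\to z\ \text{ in }H^2,\qquad\limsup_{i\to\infty}\int D^2w(X_i,X_i)\,d\mu\le-\langle\dot\mu,z\rangle .$$

Capacity and "quasi-everywhere" (q.e.) refer to $H^1$, and we use quasi-continuous representatives. We need the following facts from [1, 8].

* **(C1)** Q.e. point is a Lebesgue point of a given $H^1$ function. A nonnegative measure in $H^{-1}$ does not charge sets of capacity zero. A weak limit in $H^1$ agrees q.e. with the pointwise limit wherever the latter exists.
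* **(C2)** Let $\kappa$ be a finite nonnegative measure and $f\in L^2$ have compact support. Then, for q.e. $x$, the integrals $\int_0^1\kappa(B_r(x))r^{1-N}dr$ and $\int|f(x')||x-x'|^{1-N}dx'$ are finite. Sets of $\sigma$-finite $\mathcal H^{N-2}$ measure have capacity zero.
* **(C3)** (Hedberg's theorem, [1, Theorem 9.1.3].) If $f\in H^2$ vanishes on $K$ and $\nabla f=0$ q.e. on $K$, then $f$ lies in the $H^2$ closure of $C_c^\infty(\mathbb R^N\setminus K)$.

For $N\le3$, every $f\in H^2_{loc}$ is classically differentiable q.e. Indeed, the Sobolev–Poincaré inequality gives

$$\sup_{x'\in B_r(x)}|f(x')-f(x)-(\nabla f)_{B_r(x)}\cdot(x'-x)|\le Cr\Big(r^{2-N}\int_{B_r(x)}|D^2f|^2\Big)^{1/2},$$

and the right-hand side is $o(r)$ for q.e. $x$ by (C2).

### 3.1 Properties at a point of differentiability

Here we fix a point of differentiability, say $s=0$. Since $w_s\ge0$, the derivative $z$ vanishes on $K$. The first assertion of the next lemma goes back to Frehse [9], see also [7].

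**Lemma 3.2.** The functions $w_s$ are bounded in $H^3$, and the measures $\mu_s$ are bounded in $H^{-1}$. Q.e. on $K$, the matrix $D^2w$ is positive semidefinite and $D^2w\,\nabla z=\Delta w\,\nabla z$.

*Proof.* The second difference $w_s(\cdot+e)+w_s(\cdot-e)-2w_s$ is nonnegative on $\operatorname{supp}\mu_s$. Testing (3.1) with it gives

$$\|\Delta w_s(\cdot+e)-\Delta w_s\|^2\le|e|^2\|f_s\|\|D^2w_s\|,$$

which proves both bounds. In particular, $w\in C^1$ and $\nabla w=0$ on $K$. Since $\nabla w\in H^2$ is differentiable q.e. and $w\ge0$, the matrix $D^2w$ is positive semidefinite q.e. on $K$.

Both $z$ and $\partial_lw$ vanish on $K$. Where they are differentiable with independent gradients, the tangent cone of $K$ lies in a subspace of dimension $N-2$. Such points are covered by countably many points if $N=2$, and by countably many Lipschitz curves if $N=3$. They form a set of capacity zero. Thus, q.e. on $K\cap\{\nabla z\ne0\}$, all rows of the symmetric matrix $D^2w$ are parallel to $\nabla z$. The identity follows. ∎

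**Lemma 3.3.** For $X\in C_c^\infty(\mathbb R^N)^N$ and $\zeta\in C_c^\infty(\mathbb R^N\setminus K)$ we have

$$\langle\dot\mu,X\cdot\nabla w+\zeta\rangle=-\int X\cdot\nabla z\,d\mu.\tag{3.2}$$

Moreover, with the convention $0/0=0$,

$$\int\frac{|\nabla z|^2}{\Delta w}\,d\mu<\infty.\tag{3.3}$$

*Proof.* If $\zeta\ge0$, then $\langle\mu_s,\zeta\rangle$ is minimal at $s=0$. Hence $\langle\dot\mu,\zeta\rangle=0$, and by linearity this holds for all $\zeta$. Write $w_s=w+sz_s$. From $\langle\mu_s,X\cdot\nabla w_s\rangle=0$ we get

$$\big\langle\tfrac{\mu_s-\mu}s,X\cdot\nabla w\big\rangle+\langle\mu_s,X\cdot\nabla z_s\rangle=0 .$$

Since $\mu_s\rightharpoonup\mu$ in $H^{-1}$ and $z_s\to z$ in $H^2$, (3.2) follows.

Next, $\langle\mu,w_s\rangle\le-\langle\mu_s-\mu,w_s-w\rangle\le Cs^2$. With $\Phi_s=\mathrm{id}-sX$, Taylor expansion in $H^1$ yields

$$\begin{aligned}0\le\langle\mu,w_s\circ\Phi_s\rangle&=\langle\mu,w\circ\Phi_s\rangle+s\langle\mu,z_s\circ\Phi_s-z_s\rangle+\langle\mu,w_s\rangle\\&\le s^2\Big(\int\big(\tfrac12D^2w(X,X)-X\cdot\nabla z\big)d\mu+C+o(1)\Big).\end{aligned}$$

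Thus $\int(2X\cdot\nabla z-\Delta w|X|^2)\,d\mu\le2C$. This extends to bounded Borel fields $X$. Take $X=1_{\{|\nabla z|\le i\}}\nabla z/(\Delta w+1/i)$ and let $i\to\infty$. ∎

The bound (3.3) forces $w$ to be flat at degenerate contact points where $\nabla z\ne0$.

**Lemma 3.4.** For q.e. $x\in K$ with $\Delta w(x)=0$ and $\nabla z(x)\ne0$, we have $(|\nabla w|)_{B_r(x)}=O(r^2)$ as $r\to0$.

*Proof.* Let $\mathcal G$ be the fundamental solution of $-\Delta$ and put $P=-\mathcal G*f\in H^2_{loc}$, where $f=f_0$. Then $\Delta w=P-\mathcal G*\mu$ at every Lebesgue point of $\Delta w$. By (3.3), the measure

$$\kappa=\frac{|\nabla z|^2}{\Delta w}\,\mu+|D^2z|^2dx$$

is finite. Discarding a set of capacity zero, we may assume that the integrals in (C2) are finite at $x$, that $P$ is differentiable at $x$, that $x$ is a Lebesgue point of $\nabla z$ and $D^2w$, and that $D^2w(x)=0$. We take $x=0$ and put

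$$S=(\mathcal G*\mu)(0)-\mathcal G*\mu,\qquad a(r)=r+\sup_{B_r}S\ge r .$$

Then $\Delta w=S+P-P(0)$. Consequently, for small $r$ and $\mu$-a.e. in $B_r$,

$$0\le\Delta w\le Ca(r),\qquad-S\le Cr.\tag{3.4}$$

*Step 1: a bound for $\mu(B_r)$.* The function $U=a(2r)-S\in H^1_{loc}$ satisfies $U\ge2r$ and $-\Delta U=\mu$ in $B_{2r}$. Testing with $\varphi^2/U$ gives

$$\int\varphi^2U^{-1}d\mu\le\int|\nabla\varphi|^2,$$

first for $\varphi\in C_c^\infty(B_{2r})$ and then for $\varphi\in H_0^1(B_{2r})$. By (3.4), $U\le Ca(2r)$ holds $\mu$-a.e. in $B_{2r}$. Let $\varphi$ be a cut-off function times a component of $\nabla z-(\nabla z)_{B_{2r}}$. Poincaré's inequality gives

$$\int_{B_r}|\nabla z-(\nabla z)_{B_{2r}}|^2d\mu\le Ca(2r)\kappa(B_{2r}).$$

By (3.4) we also have $\int_{B_r}|\nabla z|^2d\mu\le Ca(r)\kappa(B_r)$. Since $(\nabla z)_{B_{2r}}\to\nabla z(0)\ne0$, it follows for small $r$ that

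$$\mu(B_r)\le Ca(2r)\kappa(B_{2r}).\tag{3.5}$$

*Step 2: a bound for $a(r)$.* For $|x|\le r$,

$$\mathcal G(x')-\mathcal G(x-x')\le C\int_{|x'|}^{|x'|+r}t^{1-N}dt\le C\int_{|x'|}^\infty\min(1,r/t)\,t^{1-N}dt .$$

Integrate with respect to $\mu$ and use (3.5). For small $r_0$ and $r\le2r_0$ we obtain

$$a(r)\le C(r_0)\,r+C_1\int_0^{r_0}\min(1,r/t)\,a(2t)\,\kappa(B_{2t})\,t^{1-N}dt,$$

with $C_1$ independent of $r_0$. Choose $r_0$ such that $C_1\int_0^{r_0}\kappa(B_{2t})t^{1-N}dt\le1/4$. For $\rho>0$, the number $\Lambda_\rho=\sup_{0<r\le2r_0}a(r)/(r+\rho)$ is finite. Since $\min(1,r/t)(2t+\rho)\le2(r+\rho)$, we get $\Lambda_\rho\le C(r_0)+\Lambda_\rho/2$. Letting $\rho\to0$ shows $a(r)\le Cr$.

*Step 3: conclusion.* Now (3.5) gives

$$\int|x'|^{1-N}d\mu=(N-1)\int_0^\infty\mu(B_t)t^{-N}dt<\infty .$$

The function $w$ is the biharmonic potential of $\mu+f$, so $|D^3w|\le C|\cdot|^{1-N}*(\mu+|f|)$. The mean of $|\cdot-x'|^{1-N}$ over $B_r$ is at most $C|x'|^{1-N}$. Hence $(|D^3w|)_{B_r}$ is bounded in $r$. As $D^2w(0)=0$ and $\nabla w(0)=0$, Poincaré's inequality on dyadic balls gives first $(|D^2w|)_{B_r}\le Cr$ and then the assertion. ∎

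### 3.2 A Sard lemma for capacity

The next lemma is a parametric relative of Dubovitskii's refinement of Sard's theorem, cf. [3].

**Lemma 3.5.** Let $I\ni s\mapsto q_s\in H^1$ be Lipschitz. Then for a.e. $s$ we have $\dot q_s=0$ q.e. on

$$Z_s=\{x:(|q_s|)_{B_r(x)}=O(r^2)\text{ as }r\to0\}.$$

*Proof. Step 1: pointwise differentiability.* Extend $\dot q$ by zero to $\mathbb R$. Let $\mathcal K\ge0$ be the Bessel kernel, so that $H^1=\mathcal K*L^2$. Choose $\varphi_i\in C_c^\infty(\mathbb R^{1+N})$ with

$$\dot q-\varphi_i=\mathcal K*g_i,\qquad\|g_i\|_{L^2(\mathbb R^{1+N})}\le4^{-i},$$

where the convolution acts in $x$. Let $\mathcal M$ be the maximal operator over cylinders $(s-\tau,s+\tau)\times B_r(x)$ with independent $\tau$ and $r$. It is bounded on $L^2$, and $\mathcal M(\mathcal K*g_i)\le\mathcal K*\mathcal Mg_i$ everywhere.

Put $g=\sum_i2^i(\mathcal Mg_i+|g_i|)\in L^2(\mathbb R^{1+N})$. For a.e. $s$ we have $g(s,\cdot)\in L^2$, so $(\mathcal K*g)(s,x)<\infty$ for q.e. $x$. For such $s$ and q.e. $x$, it follows that $\varphi_i(s,x)\to\dot q_s(x)$ and $\mathcal M(\dot q-\varphi_i)(s,x)\to0$. Hence the mean of $|\dot q-\dot q_s(x)|$ over the cylinder tends to zero as $\tau,r\to0$. In particular, for cubes $Q\ni x$,

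$$\frac{(q_t)_Q-(q_s)_Q}{t-s}\to\dot q_s(x)\qquad\text{as }t\to s\text{ and }\operatorname{diam}Q\to0.\tag{3.6}$$

*Step 2: covering.* Fix $j\in\mathbb N$. For a dyadic cube $Q$ of side $r$, let $A_Q$ be the relatively closed set of all $s\in I$ such that

$$|(q_s)_Q|\le jr^2,\qquad|(q_t)_Q-(q_s)_Q|\ge|t-s|/j\quad\text{for all }t\in I\text{ with }|t-s|<1/j .$$

Two points of $A_Q$ at distance less than $1/j$ are at distance at most $2j^2r^2$. Thus $|A_Q|\le C_jr^2$.

Let $n_r(s)$ count the cubes $Q$ of side $r$ that meet $B_j(0)$ and satisfy $s\in A_Q$. Then $\int_In_r\,ds\le C_jr^{2-N}$. By Fatou's lemma, $\liminf_{r\to0}r^{N-2}n_r(s)<\infty$ for a.e. $s$. For these $s$, the set

$$E_{j,s}=\{x\in B_j(0):s\in A_Q\text{ for all dyadic }Q\ni x\text{ of side at most }1/j\}$$

has finite $\mathcal H^{N-2}$ measure, hence capacity zero. By (3.6), q.e. point of $Z_s\cap\{\dot q_s\ne0\}$ lies in some $E_{j,s}$. ∎

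Applying Lemma 3.5 to $q_s=\partial_lw_s$, $l=1,\dots,N$, and using Lemma 3.4, we conclude that for a.e. $s$

$$\Delta w>0\quad\text{q.e. on }K\cap\{\nabla z\ne0\}.\tag{3.7}$$

### 3.3 Approximation by inner variations

The natural field in Theorem 3.1 is $\nabla z/\Delta w$, which is neither bounded nor smooth. The following lemma allows us to work with rough factors. Its proof is in the appendix.

**Lemma 3.6.** Let $K\neq\emptyset$ be compact and let $f\in H^2$ vanish on $K$. Let $\vartheta\in H^1_{loc}\cap L^\infty$ satisfy $\vartheta\nabla f\in H^1$. Then there are smooth $\vartheta_j$ with $\|\vartheta_j\|_\infty\le\|\vartheta\|_\infty$ and $\vartheta_j\to\vartheta$ q.e. on $K$ such that

$$\|\vartheta_jf\|_{H^2}\le C\big(\|\vartheta\|_\infty\|f\|_{H^2}+\|\vartheta\nabla f\|_{H^1}\big).$$

Every weak accumulation point of $\vartheta_jf$ vanishes on $K$ and has the gradient $\vartheta\nabla f$ q.e. on $K$.

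*Proof of Theorem 3.1.* Fix a point of differentiability at which (3.7) holds. We may assume $K\ne\emptyset$. For $\eta>0$, let $\mathcal C_\eta$ be the $H^2$ closure of

$$\Big\{X\cdot\nabla w+\zeta:\ X\in C_c^\infty(\mathbb R^N)^N,\ \zeta\in C_c^\infty(\mathbb R^N\setminus K),\ \int\big(D^2w(X,X)-X\cdot\nabla z\big)d\mu\le\eta\Big\}.$$

This set is convex by Lemma 3.2, so $\mathcal C_\eta$ is weakly closed. By (C3), it is invariant under addition of functions that vanish on $K$ and have zero gradient q.e. on $K$. In view of (3.2), it suffices to show that $z\in\mathcal C_\eta$ for every $\eta$.

For $\lambda\in\{2,4,8,\dots\}$ choose a Lipschitz function $\alpha:[0,\infty)\to[0,1]$ with $|t\alpha'(t)|\le2$ that equals $1$ on $[1/\lambda,\lambda]$ and vanishes outside $(1/(2\lambda),2\lambda)$. Choose an open set $O$ of capacity at most $\lambda^{-2}$ outside which $\nabla z$ and $D^2w$ are continuous and (3.7) holds everywhere. Let $b\in H^1$ be its capacitary potential, so that $0\le b\le1$, $b=1$ q.e. on $O$, and $\|b\|_{H^1}\le1/\lambda$. Put

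$$\vartheta=(1-b)\,\alpha(|\nabla z|).$$

Then $0\le\vartheta\le1$, and $\|\vartheta\nabla z\|_{H^1}\le C$ independently of $\lambda$. Lemma 3.6 provides $z_\lambda$ with

$$\|z_\lambda\|_{H^2}\le C,\qquad z_\lambda=0\text{ on }K,\qquad\nabla z_\lambda=\vartheta\nabla z\text{ q.e. on }K .$$

On the compact set $(K\setminus O)\cap\{|\nabla z|\ge1/(2\lambda)\}$, the matrix $D^2w$ is continuous and has positive trace. So there is a Lipschitz function $\tau$ of compact support on the space of matrices such that $\tau(D^2w)=1/\Delta w$ on this set. Define

$$X=\tau(D^2w)\,\vartheta\nabla z .$$

The components $X_l$ and the products $X_lD^2w$ are products of bounded $H^1_{loc}$ functions and have compact support. They belong to $H^1\cap L^\infty$. By Lemma 3.2, q.e. on $K$,

$$D^2w\,X=\vartheta\nabla z,\qquad D^2w(X,X)=\vartheta\,X\cdot\nabla z\le X\cdot\nabla z .$$

Apply Lemma 3.6 to each pair $(\partial_lw,X_l)$. After a harmless cut-off outside the support of $w$, we obtain uniformly bounded fields $X^j\in C_c^\infty(\mathbb R^N)^N$ that converge to $X$ $\mu$-a.e. By dominated convergence, $X^j\cdot\nabla w\in\mathcal C_\eta$ for large $j$. A subsequence converges weakly to a function that vanishes on $K$ and has the gradient $D^2w\,X=\nabla z_\lambda$ q.e. on $K$. Hence $z_\lambda\in\mathcal C_\eta$.

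As $\lambda\to\infty$, the potentials $b$ tend to zero q.e., because their norms are summable. Thus $\vartheta\nabla z\to\nabla z$ q.e. A weak accumulation point of $z_\lambda$ therefore lies in $\mathcal C_\eta$, vanishes on $K$, and has the gradient $\nabla z$ q.e. on $K$. It follows that $z\in\mathcal C_\eta$. ∎

## 4 Convergence of local solutions

### 4.1 Construction of feasible controls

We first connect Section 3 with (P).

**Lemma 4.1.** Let $\theta_0\in\Theta$, and let $0\le\chi\in C_c^\infty(\omega)$ equal $1$ near $K(\theta_0)$. For $\theta$ near $\theta_0$, the dual variables of $\mathbf u_0(\theta)$ are unique, and $(\chi w,\mu/\nu,p)\in H^2\times H^{-2}\times L^2$ is Lipschitz in $\theta$. The pair $(\chi w,\mu/\nu)$ satisfies (3.1) with a uniform bound on $f$.

*Proof.* For $\theta$ near $\theta_0$ we have $\chi=1$ on a fixed neighbourhood of $K(\theta)$. Since $p=-\nu u$ in $\omega$, (2.2) gives

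$$\langle\mu,z\rangle=(y-y_d,\chi z)+\nu(u,A_y(\chi z)),\qquad y_d=F_0(\theta).$$

This yields the uniqueness and the Lipschitz continuity. In $\omega$ we have

$$\Delta^2w=\mu/\nu+\Delta d(\cdot,y)-\Delta^2y_c-(y-y_d-d_y(\cdot,y)p)/\nu ,$$

and the terms after $\mu/\nu$ are bounded in $L^2$. By interior regularity, $w$ is bounded in $H^4$ near $\operatorname{supp}\nabla\chi$. This gives (3.1). ∎

Let $\theta\in\Theta$ and $K=K(\theta)$. A triple $(\chi,X,\zeta)$ is *admissible* if

$$\chi\in C_c^\infty(\omega),\quad X\in C_c^\infty(\omega)^N,\quad\zeta\in C_c^\infty(\omega\setminus K),\quad\chi=1\text{ near }K\cup\operatorname{supp}X .$$

Given any $\mathbf u=(u,v)$, $\phi\in[0,1]$ and $h\in L^2(\Omega)$, put $\Phi_t=\mathrm{id}+tX$ and

$$\begin{aligned}y_t&=y_c+w\circ\Phi_t+t\zeta+(1-\chi)\big(G(u+\phi v+th)-y\big),\\ v_t&=v\circ\Phi_t,\qquad u_t=-\Delta y_t+d(\cdot,y_t)-\phi v_t .\end{aligned}\tag{4.1}$$

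Then $y_t=G(u_t+\phi v_t)$, and $u_t=u+th$ in $\Omega\setminus\omega$. Near $K$, the mixed constraint is simply transported by $\Phi_t$. For $g\in\mathbb L$ define

$$\ell(t)=I_{\varepsilon,\theta+tg}(u_t,v_t).$$

**Lemma 4.2.** For fixed $g$ and a fixed triple, $\ell$ is $C^2$ near $0$, and $\ell''(0)$ is a continuous function of $(\theta,u,v,h,\phi)\in L^2(\Omega)^4\times[0,1]$.

*Proof.* The curve $y_t$ is $C^2$ into $L^2$, because $w\in H^2$. In the terms $\|u_t\|^2$ and $\|v_t\|^2$ we substitute $x=\Phi_t^{-1}(x')$. Then $v_t$ becomes $v$. On a neighbourhood of $\operatorname{supp}X$ where $\chi=1$, the function $u_t$ becomes

$$-\mathcal A_tw-(\Delta y_c+t\Delta\zeta)\circ\Phi_t^{-1}+d\big(\Phi_t^{-1},\,w+(y_c+t\zeta)\circ\Phi_t^{-1}\big)-\phi v .$$

Here $\mathcal A_t$ is a second order operator whose coefficients are smooth in $(t,x')$. Since $y_c\in H^4\subset C^2$, this expression is $C^2$ in $t$ with values in $L^2$. Elsewhere $\Phi_t=\mathrm{id}$, and $y_t$ is $C^2$ into $H^2$. The derivatives in $t$ involve at most two derivatives of $w$ and none of $v$. They are continuous in the stated variables. ∎

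**Definition 4.3.** A point $\theta\in\Theta$ is *$g$-regular* if $s\mapsto u_0(\theta+sg)$ has a derivative $h$ at $s=0$ and

$$\inf\ell''(0)\le-(g,z),\qquad z=A_y^{-1}h .$$

Here $\ell$ is formed with $\varepsilon=0$, $\mathbf u=\mathbf u_0(\theta)$ and this $h$, and the infimum is taken over all admissible triples. The point is *regular* if $\mathsf H_0(\theta)$ exists and $\theta$ is $g$-regular for all $g\in\mathbb L$ with rational coordinates.

**Lemma 4.4.** The regular points form a Borel set, which contains almost every point of $\Theta$ in each fibre.

*Proof.* For a fixed triple and $\eta>0$, admissibility together with $\ell''(0)<-(g,z)+\eta$ is an open condition on $(\theta,h)$. So the set is Borel. By the theorems of Rademacher and Fubini, it suffices to show that a.e. point of a short segment in direction $g$ is $g$-regular.

Choose $\chi$ as in Lemma 4.1. Let $\theta$ be a point of the segment at which $\mathbf u_0$ is differentiable along $g$ and the conclusion of Theorem 3.1 holds for $(\chi w,\mu/\nu)$. The two-sided derivative $h$ vanishes a.e. where a control bound is attained, and $p+\nu u$ vanishes elsewhere. Put

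$$B(z)=\|z\|^2+k\|\Pi z\|^2+\nu\|A_yz\|^2-(p,d_{yy}(\cdot,y)z^2).$$

Since $w\in H^3_{loc}(\omega)$, the curve (4.1) satisfies $y_t=y+t\tilde z+o(t)$ in $H^2$, where

$$\tilde z=X\cdot\nabla w+\zeta+(1-\chi)z .$$

Moreover, $(p+\nu u,u_t-u)=0$. Identity (2.5) and a Taylor expansion of $\langle\mu,w\circ\Phi_t\rangle$ in $H^1$ give

$$\ell''(0)=B(\tilde z)+\int D^2w(X,X)\,d\mu-2(g,\tilde z).$$

Take $X_i$ and $\zeta_i$ from Theorem 3.1. Multiply them by a cut-off function $\chi_0$ that equals $1$ near $K$ and is supported in the interior of $\{\chi=1\}$. Add to $\chi_0\zeta_i$ smooth approximations of $(\chi-\chi_0)z$ supported in $\omega\setminus K$. This gives admissible triples with $\tilde z_i\to z$ in $H^2$. Therefore

$$\inf\ell''(0)\le B(z)-\langle\dot\mu,z\rangle-2(g,z).\tag{4.2}$$

Now write (2.5) at $\theta$ with the competitor $\mathbf u_0(\theta+sg)$, and vice versa, and add. Marking the quantities at $\theta+sg$ by $s$, we find

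$$s(g,y_s-y)\ge-\langle\mu_s-\mu,w_s-w\rangle+s^2B(z)+o(s^2).$$

Thus $B(z)-\langle\dot\mu,z\rangle\le(g,z)$, and (4.2) completes the proof. ∎

### 4.2 Convergence result and error estimate

For $\theta\in\Theta_\varepsilon$ and $g\in\mathbb L$ put

$$\overline{\mathsf H}_\varepsilon(\theta;g)=\|g\|^2-k\liminf_{t\to0}\frac{V_\varepsilon(\theta+tg)+V_\varepsilon(\theta-tg)-2V_\varepsilon(\theta)}{t^2}.$$

This equals $(\mathsf H_\varepsilon(\theta)g,g)$ whenever $\mathsf H_\varepsilon(\theta)$ exists. By Lemma 2.5, it is nonnegative if $\mathbf u_\varepsilon(\theta)$ is a local solution for $y_d=F_\varepsilon(\theta)$.

**Lemma 4.5.** Let $\theta$ be regular, $\theta_n\to\theta$ and $\varepsilon_n\to0$. Then for all $g\in\mathbb L$ with rational coordinates,

$$\limsup_{n\to\infty}\overline{\mathsf H}_{\varepsilon_n}(\theta_n;g)\le(\mathsf H_0(\theta)g,g).$$

*Proof.* We have $\mathbf u_n:=\mathbf u_{\varepsilon_n}(\theta_n)\to\mathbf u_0(\theta)$. Fix an admissible triple and take $h$ from Definition 4.3. Let $h_n=h$ on $\omega$ and on the set

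$$\{|h|\le n,\ u_a+1/n\le u_n\le u_b-1/n\},$$

and let $h_n=0$ elsewhere. Since $h$ vanishes where the limit control attains a bound, $h_n\to h$ in $L^2$.

Form the curve (4.1) from $\mathbf u_n$ and $h_n$. For fixed large $n$ and small $|t|$, it lies in $\mathcal B$ and obeys the control bounds. Moreover, $y_t-y_c+\xi v_t$ equals $(w_n+\xi v_n)\circ\Phi_t\ge0$ plus a term that is uniformly $O(t)$ and supported in a fixed compact set disjoint from $K$. Near this set,

$$w_n+\xi v_n\ge w_n-C\xi\phi\ge c>0,$$

because (2.4) and Lemma 2.2(a) give $v_n\ge-C\phi$. So the curve is feasible.

It follows that $V_{\varepsilon_n}(\theta_n+tg)\ge-\ell_n(t)$, with equality at $t=0$. Hence

$$\overline{\mathsf H}_{\varepsilon_n}(\theta_n;g)\le\|g\|^2+k\ell_n''(0).$$

By Lemma 4.2, $\ell_n''(0)\to\ell''(0)$. Take the infimum over all triples and note that $\|g\|^2-k(g,z)=(\mathsf H_0(\theta)g,g)$. ∎

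**Lemma 4.6.** Each point of $\Theta$ has a neighbourhood on which $|\mathbf u_\varepsilon-\mathbf u_0|\le C\delta^{1/2}$ for small $\varepsilon$.

*Proof.* Let $w_\varepsilon,p_\varepsilon,v_\varepsilon$ belong to $\mathbf u_\varepsilon(\theta)$. For small $\varepsilon$, the function $w_\varepsilon^-$ is supported in a fixed compact subset of $\omega$. There $u_\varepsilon=-p_\varepsilon/\nu\ge-C$ and $v_\varepsilon\ge-C$, so $\Delta w_\varepsilon\le C$. By (2.4), $\|v_\varepsilon\|_{L^1}\le C\delta$. Hence

$$\|\nabla w_\varepsilon^-\|^2=\int w_\varepsilon^-\Delta w_\varepsilon\le C\xi\|v_\varepsilon\|_{L^1}\le C\delta^2 .$$

By Lemmas 4.1 and 3.2, $\mu$ is locally bounded in $H^{-1}$. So the right-hand side of (2.8) is at most $C\delta$. ∎

We can now state the first main result. In the original scaling, the norm is given by $|(u,v)|^2=\nu\|u\|^2+\psi(\varepsilon)\|v\|^2$.

**Theorem 4.7.** Let Assumption 1.1 hold. There is a $\mathbb P$-null set $\mathcal N$, independent of $\phi$, $\xi$ and $\psi$, such that the following holds for each $y_d\in T\setminus\mathcal N$. The constants may depend on $y_d$.

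(a) The set $\mathcal S_0(y_d)$ is finite. Every local solution in it satisfies a quadratic growth condition.

(b) For all sufficiently small $\varepsilon$, each $\mathbf u\in\mathcal S_\varepsilon(y_d)$ satisfies $|\mathbf u-\bar{\mathbf u}|\le C\delta^{1/2}$ for some $\bar{\mathbf u}\in\mathcal S_0(y_d)$. If $\mathbf u$ is a local solution of (P$_\varepsilon$), then $\bar{\mathbf u}$ is a local solution of (P).

(c) For all sufficiently small $\varepsilon$, each $\bar{\mathbf u}\in\mathcal S_0(y_d)$ lies within $C\delta^{1/2}$ of a stationary point of (P$_\varepsilon$). If $\bar{\mathbf u}$ is a local solution, this point can be chosen to be a local solution.

*Proof.* Let $\mathcal N$ be the image under $F_0$ of the Borel set of all $\theta\in\Theta$ that are not regular or satisfy $\det\mathsf H_0(\theta)=0$. It is analytic, hence measurable. By Lemma 4.4 and the area formula [8], it meets each fibre in a Lebesgue null set. Since $\mathbb P$ is the product of an absolutely continuous measure on $\mathbb L$ and a measure on $\mathbb L^\perp$, we get $\mathbb P(\mathcal N)=0$.

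Let $y_d\in T\setminus\mathcal N$, and let $\theta$ be the parameter of some $\bar{\mathbf u}\in\mathcal S_0(y_d)$. Then $\theta$ is regular, and (2.7) holds with $\varepsilon=0$, $\mathsf A=\mathsf H_0(\theta)$ and all small $\rho$.

(a) By Lemmas 2.5 and 2.6(a), $\bar{\mathbf u}$ is isolated. It is a local solution exactly when $\mathsf H_0(\theta)$ is positive definite, and then it satisfies quadratic growth. Since $\mathcal S_0(y_d)$ is compact by Lemma 2.2(b), it is finite.

(b) By Lemma 2.2(b), for small $\varepsilon$ each $\mathbf u\in\mathcal S_\varepsilon(y_d)$ is close to some $\bar{\mathbf u}$. Its parameter $\theta_\varepsilon$ is then close to $\theta$. By (2.7) and Lemma 4.6,

$$\tfrac\sigma2\|\theta_\varepsilon-\theta\|\le\|F_0(\theta_\varepsilon)-y_d\|=\|F_0(\theta_\varepsilon)-F_\varepsilon(\theta_\varepsilon)\|\le C\delta^{1/2}.$$

The error estimate follows from Lemmas 2.4 and 4.6.

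If $\bar{\mathbf u}$ is not a local solution, then $(\mathsf H_0(\theta)g,g)<0$ for some $g$ with rational coordinates. By Lemma 4.5, $\overline{\mathsf H}_\varepsilon(\theta';g)<0$ for all small $\varepsilon$ and all $\theta'$ near $\theta$. So no local solution of (P$_\varepsilon$) is close to $\bar{\mathbf u}$.

(c) Apply Lemma 2.6(b) with $\rho$ a large multiple of $\delta^{1/2}$, and use Lemmas 2.5 and 4.6. ∎

**Remark 4.8.** Suppose that the control bounds are prescribed on all of $\Omega$, as in [14]. Part (b) still applies to those regularized local solutions with cost at most $M$ that keep a positive distance from both bounds on $\omega$. Such a point is stationary for (P$_\varepsilon$). For fixed $\varepsilon>0$, (2.2) and (2.4) show that $p$ depends continuously on $\theta$ in $L^\infty$. Thus $\mathbf u_\varepsilon(\theta')$ obeys the bounds for nearby $\theta'$, and the proof of Lemma 2.5 shows that the point is a local solution of (P$_\varepsilon$).

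## 5 Local uniqueness and quadratic growth for (P$_\varepsilon$)

### 5.1 Convergence of the reduced Hessians

**Lemma 5.1.** Let $\mathcal O$ be the intersection of $\Theta$ with a fibre. Then $\mathsf H_\varepsilon\to\mathsf H_0$ in $L^q(\mathcal O)$ for all $q<\infty$.

*Proof.* Let $\varepsilon_n\to0$. The maps $F_{\varepsilon_n}$ are uniformly Lipschitz and converge uniformly on the bounded open set $\mathcal O$. So $\mathsf H_{\varepsilon_n}\to\mathsf H_0$ weakly-$*$ in $L^\infty(\mathcal O)$.

For $g$ with rational coordinates, put $a_n=((\mathsf H_{\varepsilon_n}-\mathsf H_0)g,g)$. Then $\int_{\mathcal O}a_n\to0$. By Lemmas 4.4 and 4.5, $\limsup a_n\le0$ a.e., so $\int_{\mathcal O}a_n^+\to0$. Hence $a_n\to0$ in $L^1$. Polarization and boundedness give the assertion. ∎

### 5.2 Correspondence of stationary points

**Theorem 5.2.** Let Assumption 1.1 hold, and let $\eta>0$. There are $r,\beta,\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ there is a set $\mathcal N_\varepsilon$ with $\mathbb P(\mathcal N_\varepsilon)<\eta$ such that, for all $y_d\in T\setminus\mathcal N_\varepsilon$:

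(a) The closed balls of radius $r$ around the elements $\bar{\mathbf u}$ of $\mathcal S_0(y_d)$ are disjoint and cover $\mathcal S_\varepsilon(y_d)$. Each contains exactly one stationary point $\bar{\mathbf u}_\varepsilon$ of (P$_\varepsilon$).

(b) The point $\bar{\mathbf u}_\varepsilon$ is a local solution of (P$_\varepsilon$) if and only if $\bar{\mathbf u}$ is a local solution of (P). In this case

$$J_\varepsilon(\mathbf u)\ge J_\varepsilon(\bar{\mathbf u}_\varepsilon)+\beta|\mathbf u-\bar{\mathbf u}_\varepsilon|^2\qquad\text{for all feasible }\mathbf u\text{ with }|\mathbf u-\bar{\mathbf u}_\varepsilon|\le r .$$

*Proof. Step 1: the exceptional sets.* For $j\in\mathbb N$ and small $\varepsilon\ge0$, let $\mathcal R_{\varepsilon,j}$ be the Borel set of all $\theta\in\Theta$ with these properties:

* $\mathsf H_0(\theta)$ exists and has least singular value $\sigma\ge1/j$;
* the closed ball of radius $1/j$ around $\theta$ in its fibre lies in $\Theta$;
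* (2.7) holds with $\mathsf A=\mathsf H_0(\theta)$ and $\rho=1/j$.

Put $\mathcal N_{\varepsilon,j}=F_\varepsilon(\Theta\setminus\mathcal R_{\varepsilon,j})$. We claim that

$$\lim_{j\to\infty}\mathbb P(\mathcal N_{0,j})=0,\qquad\lim_{j\to\infty}\limsup_{\varepsilon\to0}\mathbb P(\mathcal N_{\varepsilon,j})=0.\tag{5.1}$$

Fix a fibre, let $\mathcal O$ be as in Lemma 5.1, and take $q>m$. By Morrey's inequality, the left-hand side of (2.7) is at most

$$C_*\|b\|\Big(\big(|\mathsf H_\varepsilon-\mathsf H_0(\theta)|^q\big)_{B_{\|b\|}(\theta)}\Big)^{1/q}.$$

Let $\mathcal O_j$ consist of those $\theta\in\mathcal O$ that have the first two properties and satisfy

$$C_*\Big(\big(|\mathsf H_0-\mathsf H_0(\theta)|^q\big)_{B_\rho(\theta)}\Big)^{1/q}\le\sigma/4\qquad\text{for all }\rho\le1/j .$$

By Lebesgue's differentiation theorem, the sets $\mathcal O_j$ increase to almost all of $\mathcal O\cap\{\det\mathsf H_0\ne0\}$. We have $\mathcal O_j\subset\mathcal R_{0,j}$. By Lemma 5.1 and the weak type estimate for the maximal function of $1_{\mathcal O}|\mathsf H_\varepsilon-\mathsf H_0|^q$, the measure of $\mathcal O_j\setminus\mathcal R_{\varepsilon,j}$ tends to zero as $\varepsilon\to0$. The area formula and Lemma 5.1 now give

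$$\limsup_{\varepsilon\to0}|F_\varepsilon(\mathcal O\setminus\mathcal R_{\varepsilon,j})|\le\int_{\mathcal O\setminus\mathcal O_j}|\det\mathsf H_0|,$$

and the same bound holds for $\varepsilon=0$. The right-hand side tends to zero as $j\to\infty$. Absolute continuity on the fibres and Fatou's lemma over $\mathbb L^\perp$ yield (5.1).

Fix $j$ such that $\mathbb P(\mathcal N_{0,j}\cup\mathcal N_{\varepsilon,j})<\eta/2$ for small $\varepsilon$. Let $r>0$ be a small multiple of $1/j$. Let $\mathcal E_\varepsilon$ be the analytic set of those $y_d\in T$ for which some point of $\mathcal S_\varepsilon(y_d)$ has distance greater than $r$ from $\mathcal S_0(y_d)$. By Lemma 2.2(b), its indicator function tends to zero pointwise, so $\mathbb P(\mathcal E_\varepsilon)\to0$. We set

$$\mathcal N_\varepsilon=\mathcal N_{0,j}\cup\mathcal N_{\varepsilon,j}\cup\mathcal E_\varepsilon .$$

*Step 2: the correspondence.* Let $y_d\in T\setminus\mathcal N_\varepsilon$. All solutions in $\Theta$ of $F_0=y_d$ lie in $\mathcal R_{0,j}$, and all those of $F_\varepsilon=y_d$ lie in $\mathcal R_{\varepsilon,j}$. By Lemma 2.6(a), two solutions of the same equation are more than $1/j$ apart. In particular, the balls in (a) are disjoint. They cover $\mathcal S_\varepsilon(y_d)$ because $y_d\notin\mathcal E_\varepsilon$.

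Let $\theta$ be the parameter of $\bar{\mathbf u}$, and put

$$\rho_\varepsilon=4j\sup_\Theta\|F_\varepsilon-F_0\|+\varepsilon .$$

By Lemma 2.7, $\rho_\varepsilon\to0$. Lemma 2.6(b) gives a solution $\theta_\varepsilon$ of $F_\varepsilon=y_d$ with $\|\theta_\varepsilon-\theta\|\le\rho_\varepsilon$. For small $\varepsilon$, the point $\bar{\mathbf u}_\varepsilon=\mathbf u_\varepsilon(\theta_\varepsilon)$ lies within $r$ of $\bar{\mathbf u}$. Any stationary point in this ball has cost less than $M+2$, and its parameter is within $Cr+\rho_\varepsilon<1/j$ of $\theta_\varepsilon$. It therefore equals $\bar{\mathbf u}_\varepsilon$. This proves (a).

If $\bar{\mathbf u}$ is a local solution, then $\mathsf H_0(\theta)$ is positive definite. By Lemma 2.6(b), $R_\varepsilon$ has a local minimizer within $\rho_\varepsilon$ of $\theta$, and by uniqueness it is $\theta_\varepsilon$. Exchanging the roles of $(0,\theta)$ and $(\varepsilon,\theta_\varepsilon)$ proves the converse. Finally, at a local minimizer $\theta_\varepsilon$, Lemma 2.6(a) gives

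$$R_\varepsilon(\theta_\varepsilon+b)\ge R_\varepsilon(\theta_\varepsilon)+\|b\|^2/(4jk)\qquad\text{for }b\in\mathbb L,\ \|b\|\le1/j .$$

Lemma 2.5 turns this into the growth condition in (b). ∎

## Appendix

*Proof of Proposition 2.3(a).* Since $u=-p/\nu$ is bounded below, we have $\Delta w\le C$ in $\Omega$. Also $\partial_nw\ge c>0$ on $\Gamma$. Fix $x_0\in\Gamma$ and put $t=(x-x_0)\cdot n(x_0)$. Then $t\le L|x-x_0|^2$ in $\bar\Omega$ for some $L$. Define

$$\underline w=r^2+\tfrac c2t+\Lambda t^2-(cL+1)|x-x_0|^2 .$$

Choose $\Lambda$ so that $\Delta\underline w\ge C$. For small $r$ we have $\underline w\le0$ on $\bar\Omega\cap\partial B_r(x_0)$ and $\partial_n\underline w\le c$ on $\Gamma\cap B_r(x_0)$. Testing with $(\underline w-w)^+$ on $\Omega\cap B_r(x_0)$ gives $w\ge\underline w$ there. Hence $w(x_0)\ge r^2>0$. ∎

*Proof of Lemma 3.6.* Let $\rho_j$ be Stein's regularized distance [20, Chapter VI] from $(x,1/j)$ to $K\times\{0\}$ in $\mathbb R^{N+1}$. It is smooth, comparable to $\operatorname{dist}(x,K)+1/j$, and satisfies $|D^l\rho_j|\le C\rho_j^{1-l}$. Let $\vartheta_j(x)$ be the mollification of $\vartheta$ at $x$ with radius $\rho_j(x)$. Then $\|\vartheta_j\|_\infty\le\|\vartheta\|_\infty$, and $\vartheta_j\to\vartheta$ at all Lebesgue points in $K$.

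The derivatives of the kernel with respect to $x$ have integral zero. For $l=1,2$ and a.e. $x$, this gives

$$|D^l\vartheta_j(x)|\le C\rho_j(x)^{-l}o_j(x),\qquad o_j(x):=\big(|\vartheta-\vartheta(x)|\big)_{B_{\rho_j(x)}(x)}\le2\|\vartheta\|_\infty .$$

Let $\mathcal M$ now denote the Hardy–Littlewood maximal operator. The functions

$$m_1=\big(\mathcal M|D^2f|^{7/4}\big)^{4/7},\qquad m_2=\mathcal M|\nabla(\vartheta\nabla f)|$$

have $L^2$ norms bounded by $C\|f\|_{H^2}$ and $C\|\vartheta\nabla f\|_{H^1}$, respectively. The function $f$ vanishes at a point within $C\rho_j(x)$ of $x$, and $W^{2,7/4}$ embeds into the continuous functions. Hence

$$|f|\le C\rho_j|\nabla f|+C\rho_j^2m_1\quad\text{a.e.}$$

Next, we average the identity

$$\nabla f(x)\big(\vartheta(x')-\vartheta(x)\big)=(\vartheta\nabla f)(x')-(\vartheta\nabla f)(x)-\vartheta(x')\big(\nabla f(x')-\nabla f(x)\big)$$

in absolute value over $x'\in B_{\rho_j(x)}(x)$. This gives $|\nabla f|\,o_j\le C\rho_j(m_2+\|\vartheta\|_\infty m_1)$. Combining these estimates,

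$$|D^2(\vartheta_jf)|\le\|\vartheta\|_\infty|D^2f|+C\frac{|\nabla f|\,o_j}{\rho_j}+C\frac{|f|\,o_j}{\rho_j^2}\le C\big(m_2+\|\vartheta\|_\infty m_1\big).$$

Together with $\|\vartheta_jf\|\le\|\vartheta\|_\infty\|f\|$, this proves the bound. Finally, $\vartheta_jf=0$ on $K$ and $\nabla(\vartheta_jf)=\vartheta_j\nabla f$ q.e. on $K$, so the last assertion follows from (C1). ∎
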